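# A short proof of the bias expansion for the phi-divergence information criteria

Claude

*Autonomous unpublished manuscript*

Ogasawara (2017) expanded the bias of the phi-divergence statistic, as an estimator of its risk, in the form $-2q+n^{-1}b_\Delta+O(n^{-2})$, where $q$ is the number of parameters and $n$ the sample size. A short proof of this expansion is given for a correctly specified regular multinomial model with smooth phi functions. The divergences are truncated, if necessary, on exponentially rare samples. When phi is a power, the bias is exactly a sum of covariances, which is expanded by the binomial theorem. The general case follows by linearity, and the leading term by the chain rule. Two of the nine moments in the 2017 formula for $b_\Delta$ must be centered, as a counterexample shows, and it is the corrected formula that is proved. A closed form of $b_\Delta$ is also obtained, which needs only two derivatives of the model and none of the estimator.

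Keywords: power divergence; covariance penalty; Fisher consistency; asymptotic bias; Akaike information criterion.

## 1. Introduction

The penalty $2q$ in the Akaike information criterion (AIC; Akaike, 1973) removes the leading bias of a log-likelihood statistic used to estimate a predictive risk. Efron (1986) expressed biases of this kind as covariances between observations and fitted quantities. Konishi and Kitagawa (1996, 2003) derived them, with higher-order terms, for estimators given by statistical functionals.

For categorical data, the log-likelihood ratio belongs to the power divergences (Cressie & Read, 1984), which in turn belong to the $\phi$-divergences. Ogasawara (2017, Theorem 1; journal version, 2018) obtained the bias up to order $n^{-1}$ when one $\phi$-divergence is used for estimation and another for evaluation. His proof is the only earlier one known to the present author. It uses nine mixed partial derivatives of the divergence and the first derivative of the estimator, taken from Morales, Pardo and Vajda (1995). The higher-order term is then evaluated through second- and third-order implicit derivatives in Kronecker form.

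In this paper the theorem is proved without these ingredients. Two binomial series supply all the coefficients, and the identity $\hat\theta\{\pi(\theta)\}=\theta$ supplies the term $-2q$. Viewing the bias as a covariance is Efron's idea, and a similar use of Fisher consistency occurs in the work of Konishi and Kitagawa. What makes the proof short is the reduction to powers, for which the covariance representation is exact.

It will be seen that the 2017 formula omits two products of means. Ogasawara (2019) has issued errata to the journal version. The present author has seen only their summary, so the correction may well appear there, and no priority is claimed for it. All references to Ogasawara's equations and tables are to the 2017 paper.

Section 2 states the theorem and its regularity conditions. Section 3 gives a closed form that replaces the implicit derivatives, and Section 4 illustrates it. The proof of the main theorem is contained in Appendix A1.

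## 2. The bias of the $\phi$-divergence

Let $p$ and $p^*$ be the vectors of proportions in two independent multinomial samples, each of size $n$ with $K$ categories. The true probability vector is $\pi_0=\pi(\theta_0)$, where $\pi(\theta)$ is a model with $q$ parameters. Write

$$D_\phi(p,\pi)=\sum_{k=1}^K\pi_k\,\phi(p_k/\pi_k).$$

Let $\phi_1$ and $\phi_2$ be convex, with $\phi_j(1)=0$ and $\phi_j''(1)>0$. Derivatives of $\phi_j$ written without an argument are taken at 1. The estimator $\hat\theta=\hat\theta(p)$ minimizes $D_{\phi_1}\{p,\pi(\theta)\}$, and $\hat\pi=\pi(\hat\theta)$. The statistic and its risk are

$$\hat C_\phi=\frac{2n}{\phi_2''}D_{\phi_2}(p,\hat\pi),\qquad R_\phi=\frac{2n}{\phi_2''}\mathrm E\,D_{\phi_2}(p^*,\hat\pi).\tag{2.1}$$

The following conditions are used.

**(C1)** The point $\theta_0$ is interior, all $\pi_{0k}$ are positive, $\partial\pi/\partial\theta'$ has rank $q$ at $\theta_0$, and $\hat\theta(p)\to\theta_0$ as $p\to\pi_0$. The functions $\phi_1,\phi_2$ near 1 and $\pi(\cdot)$ near $\theta_0$ have six continuous derivatives.

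**(C2)** The divergences in (2.1) are bounded by a fixed power of $n$. To secure this, they may be truncated, or the samples discarded, when $p$ or $p^*$ lies outside a fixed neighborhood of $\pi_0$.

Products, powers and quotients of $K$-vectors are taken elementwise. Define the relative errors

$$u=p/\pi_0-1,\qquad v=\hat\pi/\pi_0-1,$$

and let $v_j$ be the term of degree $j$ in the Taylor expansion of $v$ in $u$. For random $K$-vectors $x$ and $y$, put

$$c(x,y)=\sum_{k=1}^K\pi_{0k}\operatorname{cov}(x_k,y_k),\qquad [x,y]=\lim_{n\to\infty}n^2c(x,y).$$

The bracket is used only for polynomials in $u$ whose product has terms of degrees 3 and 4. Finally, let

$$\alpha=\frac{\phi_2^{(3)}+\phi_2''}{\phi_2''},\qquad \beta=\frac{\phi_2^{(4)}+3\phi_2^{(3)}+\phi_2''}{\phi_2''}.\tag{2.2}$$

For the power divergence with index $\lambda$, where $\phi_2''(x)=x^{\lambda-1}$, these are $\alpha=\lambda$ and $\beta=\lambda^2$.

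**Theorem 1.** *Under correct model specification and Conditions (C1) and (C2),*

$$\mathrm E(\hat C_\phi)-R_\phi=-2q+n^{-1}b_\Delta+O(n^{-2}),\tag{2.3}$$

*where*

$$\begin{aligned}
b_\Delta={}&-2[u,\,v_2+v_3]-\alpha[u^2,\,v_1+v_2]+(\alpha+1)[u,\,v_1^2+2v_1v_2]\\
&-\frac{\beta-\alpha}{3}[u^3,v_1]+\frac{\beta+\alpha}{2}[u^2,v_1^2]-\frac{\beta+3\alpha+2}{3}[u,v_1^3].
\end{aligned}\tag{2.4}$$

The proof is given in Appendix A1. It applies equally to any estimator that has five continuous derivatives near $\pi_0$ and satisfies $\hat\theta\{\pi(\theta)\}=\theta$ near $\theta_0$.

To compare (2.4) with Ogasawara's Equation (2.12), let $d_j$ be the Taylor term of degree $j$ of $\hat\theta-\theta_0$. Let $\pi^{(j)}$ be the $j$-th derivative of $\pi(\cdot)$ at $\theta_0$. The chain rule gives

$$\begin{aligned}
\pi_0v_1&=\pi^{(1)}(d_1),\qquad \pi_0v_2=\pi^{(1)}(d_2)+\tfrac12\pi^{(2)}(d_1,d_1),\\
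\pi_0v_3&=\pi^{(1)}(d_3)+\pi^{(2)}(d_1,d_2)+\tfrac16\pi^{(3)}(d_1,d_1,d_1),
\end{aligned}$$

which are his Kronecker expressions. With these and (2.2), the nine terms of (2.4) become his nine terms, in the same order and with the same coefficients. The only difference is that he has $\mathrm E(x_ky_k)$ where (2.4) has $\operatorname{cov}(x_k,y_k)$.

In seven terms one factor is $u$ or $v_1$, which has mean zero, so the two versions agree. The exceptions are $[u^2,v_2]$ and $[u^2,v_1^2]$. Denoting the printed value by $b_\Delta^{\rm pr}$, we therefore have

$$b_\Delta=b_\Delta^{\rm pr}+\sum_{k=1}^K(1-\pi_{0k})\,n\mathrm E\Big(\alpha v_{2k}-\frac{\alpha+\beta}{2}v_{1k}^2\Big).\tag{2.5}$$

The added sum vanishes when $\phi_2$ gives the log-likelihood ratio, but it cannot be omitted in general. Take Pearson's statistic and the saturated model with $\pi_0=(1/2,1/2)'$, discarding samples with an empty cell. Then $\hat C_\phi=0$. With $y=2p_1-1$, we have $\mathrm Ey^2=n^{-1}$ and $\mathrm Ey^4=3n^{-2}+O(n^{-3})$, and a direct calculation gives

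$$R_\phi=n\,\mathrm E\frac{n^{-1}+y^2}{1-y^2}+O(n^{-2})=2+\frac4n+O(n^{-2}).$$

Thus $b_\Delta=-4$, in agreement with (2.4), whereas $b_\Delta^{\rm pr}=-3$.

Conditions (C1) and (C2) make explicit the regularity left tacit in the original statement. That statement assumes a cubic expansion of $\hat\pi$ with an $O_p(n^{-2})$ residual, which here follows from (C1). Such an expansion alone is insufficient, even in the saturated model, where $\hat\pi=p$ exactly. Without (C2), empty cells make the risk of Pearson's statistic infinite. Further, adding $|x-1|^5$ to $\phi_2(x)=(x-1)^2$ leaves the first four derivatives at 1 unchanged but adds a term of exact order $n^{-3/2}$ to the risk. It is not claimed that (C1) is the weakest possible condition.

## 3. A closed form of the higher-order asymptotic bias

Like the original formula, (2.4) involves three derivatives of an implicit function. They can be eliminated as follows.

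Let $\langle x,y\rangle=\sum_k\pi_{0k}x_ky_k$, with norm $\|\cdot\|$. After a linear change of parameters, the score vectors $e_a=\pi_0^{-1}\partial\pi/\partial\theta_a$ $(a=1,\dots,q)$ at $\theta_0$ are orthonormal. Let $\mathcal T$ be their span, and let $\mathcal N$ be the orthogonal complement of $\mathcal T$ and the constant vectors. Denote the orthogonal projections on $\mathcal T$ and $\mathcal N$ by $P$ and $Q$. Define

$$h=\sum_ae_a^2,\qquad w=\pi_0^{-1}-1-h,\qquad \rho=1+\phi_1^{(3)}/\phi_1'',$$

$$B_{ab}=Q\Big(\pi_0^{-1}\frac{\partial^2\pi}{\partial\theta_a\partial\theta_b}\Big),\qquad U_{ab}=Q(e_ae_b),\qquad A_{ab}=B_{ab}-U_{ab}.$$

For such arrays write $A\cdot B=\sum_{a,b}\langle A_{ab},B_{ab}\rangle$, and put

$$\bar B=\sum_aB_{aa},\qquad \mu=\tfrac12(\rho Pw+\bar B),\qquad V=\langle h,w\rangle-U\cdot U.$$

The arrays $A$ and $B$ are the exponential and mixture curvatures of the model (Efron, 1975; Amari, 1985). The constant $\rho$ is the curvature of Lindsay's (1994) residual adjustment function. Sheena (2017) used these geometric quantities for a related problem, the divergence risk of the maximum likelihood estimator.

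**Theorem 2.** *Under the conditions of Theorem 1,*

$$\begin{aligned}
b_\Delta={}&-q-\beta\langle h,h+w\rangle-(\alpha+1)\|h\|^2+2\alpha\langle h,\mu\rangle-(\alpha-1)\rho V\\
&-2A\cdot A+(\alpha+1+2\rho)B\cdot U+\langle\bar B-\rho w,\bar B\rangle.
\end{aligned}\tag{3.1}$$

The proof is given in Appendix A2. In the saturated model $\mathcal N=\{0\}$ and $w=0$, which gives the corrected form of Ogasawara's Theorem 2.

**Corollary 1.** *Under the same conditions, the saturated model has*

$$b_\Delta=-(K-1)-(1+\alpha+\beta)\Big(\sum_{k=1}^K\frac1{\pi_{0k}}-2K+1\Big).$$

## 4. Numerical illustration

Consider Fisher's genetics model $\pi=(2+\theta,\,1-\theta,\,1-\theta,\,\theta)'/4$ at $\theta_0=0.4$, which is Model 1 in Ogasawara's Table 4. Here $e_1=(1/3,-4/3,-4/3,2)'$ and $B=0$, and

$$\|h\|^2=\tfrac{23}{9},\quad\langle h,h+w\rangle=\tfrac{20}{3},\quad A\cdot A=\tfrac{125}{81},\quad V=\tfrac{208}{81},\quad\langle h,\mu\rangle=-\tfrac{2\rho}{81}.$$

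When $\phi_1=\phi_2$ is the power divergence with index $\lambda$, Theorem 2 gives

$$b_\Delta=-(538-\lambda+752\lambda^2)/81.$$

Table 1 compares this with the values reported by Ogasawara. Subtracting the sum in (2.5) from the first row reproduces the second. The simulated values are subject to Monte Carlo error.

Table 1. Values of $b_\Delta$ in the genetics model

| $\lambda$ | 0 | 2/3 | 1 | 2 |
|---|---|---|---|---|
| Theorem 2 | −6.6 | −10.8 | −15.9 | −43.8 |
| Formula of 2017 | −6.6 | −7.1 | −9.3 | −24.0 |
| Simulated, $n=200$ | −10.1 | −12.7 | −17.2 | −42.9 |
| Simulated, $n=800$ | −5.4 | −10.8 | −16.7 | −47.1 |

Note. The last three rows are taken from Ogasawara (2017, Table 4).

## 5. Discussion

The proof explains why the AIC penalty is common to all pairs $(\phi_1,\phi_2)$. The leading bias is $-2$ times the trace of the derivative of $p\mapsto\hat\pi$. This derivative is a projection of rank $q$ whenever the estimator reproduces the model, so efficiency plays no role.

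Theorem 2 shows that the third derivatives of the model and the fourth derivative of $\phi_1$, which enter the original formula, cancel from $b_\Delta$. The estimation method enters only through $\rho$, and $b_\Delta$ is affine in $\rho$. Misspecified models and boundary parameters are not covered by these results.

## Appendix

### A1. Proof of Theorem 1

*The estimator.* For $p$ near $\pi_0$, $\hat\theta$ solves $\partial D_{\phi_1}\{p,\pi(\theta)\}/\partial\theta=0$. The Jacobian of this equation at $(\pi_0,\theta_0)$ is $\phi_1''$ times the information matrix, which is nonsingular. By the implicit function theorem, the solution is locally unique and has five continuous derivatives in $p$. When $p=\pi(\theta)$, the point $\theta$ is a solution, since it attains the minimum value 0 by Jensen's inequality. Hence, near $\theta_0$,

$$\hat\theta\{\pi(\theta)\}=\theta.\tag{A.1}$$

*Negligible terms.* By Hoeffding's inequality, $\Pr(|p_k-\pi_{0k}|\ge\varepsilon)\le2e^{-2n\varepsilon^2}$. In view of (C2), samples outside a small neighborhood of $\pi_0$ thus have an exponentially small effect. We may put $\hat\pi=\pi_0$ when $p$ is outside it, so that $v=v_1+\dots+v_4+O(\|u\|^5)$ everywhere.

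The vector $u$ is the mean of $n$ independent bounded centered vectors. When a monomial of degree $d$ in $u$ is multiplied out, every term containing some observation exactly once has expectation zero. The expectation of the monomial is therefore a polynomial in $1/n$ of order $O(n^{-\lceil d/2\rceil})$, and it is exactly proportional to $1/n$ when $d=2$. Consequently, monomials of degree five and remainders of order $\|u\|^6$ contribute $O(n^{-3})$. The same holds for covariances, with the degrees of the two factors added.

*Powers.* The bias equals $2n\Lambda(\phi_2)/\phi_2''$, where

$$\Lambda(\phi)=\mathrm E\{D_\phi(p,\hat\pi)-D_\phi(p^*,\hat\pi)\}$$

is linear in $\phi$. First take $\phi(x)=x^m$, with $m$ a nonnegative integer, and put $\lambda=m-1$. Then $D_\phi(p,\hat\pi)=\sum_kp_k^m\hat\pi_k^{-\lambda}$. Since $p^*$ is an independent copy of $p$, we have exactly

$$\Lambda(x^m)=c\{(1+u)^m,\ (1+v)^{-\lambda}\}.\tag{A.2}$$

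Insert the binomial series

$$\begin{aligned}
(1+u)^m&=1+m\Big\{u+\frac\lambda2u^2+\frac{\lambda(\lambda-1)}6u^3+\cdots\Big\},\\
(1+v)^{-\lambda}&=1-\lambda\Big\{v-\frac{\lambda+1}2v^2+\frac{(\lambda+1)(\lambda+2)}6v^3-\cdots\Big\}.
\end{aligned}$$

Constants do not affect a covariance, and terms of total degree five or more are negligible. Hence

$$\begin{aligned}
2\Lambda(x^m)=m(m-1)\Big\{&-2c(u,v)-\lambda c(u^2,v)+(\lambda+1)c(u,v^2)-\frac{\lambda^2-\lambda}3c(u^3,v)\\
&+\frac{\lambda^2+\lambda}2c(u^2,v^2)-\frac{\lambda^2+3\lambda+2}3c(u,v^3)\Big\}+O(n^{-3}).
\end{aligned}\tag{A.3}$$

*General $\phi_2$.* By Taylor's theorem, $\phi_2(x)=\sum_{m=0}^5a_mx^m+O\{(x-1)^6\}$ near 1. The remainder contributes $O(n^{-3})$ to $\Lambda$, because $p/\hat\pi-1$ and $p^*/\hat\pi-1$ are $O(\|u\|+\|p^*-\pi_0\|)$. For $j\le5$ we have

$$\sum_ma_m\,m(m-1)\cdots(m-j+1)=\phi_2^{(j)}.$$

Moreover, $\lambda=(m-2)+1$ and $\lambda^2=(m-2)(m-3)+3(m-2)+1$. Summing (A.3) with the weights $a_m/\phi_2''$ therefore removes the factor $m(m-1)$ and replaces $\lambda$ by $\alpha$ and $\lambda^2$ by $\beta$.

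Now substitute the expansion of $v$. The only term of degree two is $-2c(u,v_1)$, and the terms of degrees three and four are those listed in (2.4). Thus

$$\mathrm E(\hat C_\phi)-R_\phi=-2n\,c(u,v_1)+n^{-1}b_\Delta+O(n^{-2}).$$

*The leading term.* Let $J=\partial\pi/\partial\theta'$ at $\theta_0$ and $L=\partial\hat\theta/\partial p'$ at $\pi_0$, so that $\pi_0v_1=JL(p-\pi_0)$. Differentiating (A.1) gives $LJ=I_q$, and differentiating $\sum_k\pi_k(\theta)=1$ gives $\mathbf 1'J=0$. Since $n\operatorname{cov}(p)=\operatorname{diag}(\pi_0)-\pi_0\pi_0'$,

$$n\,c(u,v_1)=\operatorname{tr}(JL)-\mathbf 1'JL\pi_0=\operatorname{tr}(LJ)=q.$$

Q.E.D.

### A2. Proof of Theorem 2

*The terms $v_j$.* Regard $A$, $B$ and $U$ as symmetric bilinear maps on $\mathcal T$, with $B(e_a,e_b)=B_{ab}$ and so on. In the local coordinate $s=P(\pi/\pi_0-1)$, the model is

$$\pi/\pi_0-1=s+\tfrac12B(s,s)+\tfrac16B_3(s,s,s)+O(\|s\|^4),$$

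where $B_3$ is symmetric and trilinear with values in $\mathcal N$.

Put $\delta=p/\hat\pi-1$. The derivative of $\pi_k\phi_1(p_k/\pi_k)$ in $\pi_k$ is $\phi_1(x)-x\phi_1'(x)$ at $x=p_k/\pi_k$. At $x=1+\delta_k$, this equals a constant minus $\phi_1''\{\delta_k+\rho\delta_k^2/2+\tau\delta_k^3+O(\delta_k^4)\}$ for some $\tau$. The constant drops out because probabilities sum to one. With $s=Pv$, the estimating equation therefore reads

$$\big\langle\delta+\tfrac\rho2\delta^2+\tau\delta^3,\ e+B(s,e)+\tfrac12B_3(s,s,e)\big\rangle=O(\|u\|^4)\qquad(e\in\mathcal T).$$

Write $t=Pu$ and $r=Qu$. The terms of degree one give $v_1=t$. From $\delta(1+v)=u-v$, the Taylor terms of $\delta$ are then

$$\delta_1=r,\qquad \delta_2=-v_2-tr,\qquad \delta_3=-v_3-rv_2-t\delta_2.$$

The terms of degrees two and three, together with the equation of the model, give

$$v_2=\tfrac12B(t,t)+\sum_a\langle r,A(t,e_a)\rangle e_a+\tfrac\rho2P(r^2),\tag{A.4}$$

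$$\begin{aligned}
\langle v_3,e\rangle={}&\langle(\rho r-t)\delta_2-rv_2+\tau r^3,e\rangle+\langle\delta_2+\tfrac\rho2r^2,B(t,e)\rangle\\
&+\langle r,B(Pv_2,e)+\tfrac12B_3(t,t,e)\rangle,\\
Qv_3={}&B(t,Pv_2)+\tfrac16B_3(t,t,t).
\end{aligned}\tag{A.5}$$

*Brackets of degree three.* Let $z_k$ be the value of $u$ for a single observation in category $k$. Then $\langle z_k,x\rangle=x_k$ for $x\in\mathcal T\oplus\mathcal N$. It follows that $(Pz_k)_k=h_k$ and that $\sqrt n\,u$ has the identity covariance on $\mathcal T\oplus\mathcal N$.

By the moment count in A1, a bracket of degree three equals the value of $c$ at $n=1$. For $n=1$ and any function $F$, we have

$$\mathrm E\{u_kF(u)\}=F(z_k)-\mathrm EF(u),\qquad u^2=(h+w-1)u+h+w.$$

Since $\langle h,1\rangle=q$ and $\langle v_2,1\rangle=0$, these give

$$[u,v_1^2]=\|h\|^2-q,\qquad [u^2,v_1]=\langle h,h+w\rangle-q,\qquad [u,v_2]=\sum_k\pi_{0k}v_{2k}(z_k).$$

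*Brackets of degree four.* Only pairings contribute to these, so they may be computed with $u$ standard normal on $\mathcal T\oplus\mathcal N$. Then $t$ and $r$ are independent, with $\mathrm Et^2=h$, $\mathrm Er^2=w$ and $\mathrm Ev_2=\mu$. Hence

$$[u^3,v_1]=3\langle h,h+w\rangle,\qquad[u^2,v_1^2]=2\|h\|^2,\qquad[u,v_1^3]=3\|h\|^2.$$

For a quadratic form $F$ we have $\operatorname{cov}\{u_k^2,F(u)\}=2F(z_k)$, so that $[u^2,v_2]=2[u,v_2]$.

The three terms of (A.4) are correlated only with $t^2$, $tr$ and $r^2$, respectively. This gives

$$[t^2,v_2]=B\cdot U,\qquad[tr,v_2]=A\cdot U,\qquad[r^2,v_2]=\rho\sum_{a,j}\|Q(e_af_j)\|^2=\rho V,$$

where $\{f_j\}$ is an orthonormal basis of $\mathcal N$. The last equality holds because $e_af_j$ is orthogonal to the constants, $\sum_{a,j}\|e_af_j\|^2=\langle h,w\rangle$ and $\sum_{a,j}\|P(e_af_j)\|^2=U\cdot U$. Therefore

$$[u^2,v_2]=B\cdot U+2A\cdot U+\rho V,\qquad[u,v_1v_2]=\langle h,\mu\rangle+B\cdot U+A\cdot U.$$

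Finally, $[u,v_3]=\mathrm E\{\langle v_3,t\rangle+\langle Qv_3,r\rangle\}$. Use (A.5) with $e=t$. Terms odd in $r$ have mean zero, and they include all those containing $\tau$ or $B_3$. What remains is

$$\begin{aligned}
[u,v_3]={}&\mathrm E\big\{\langle v_2,t^2-(1+\rho)tr\rangle-\rho\langle t^2,r^2\rangle\\
&\qquad+\tfrac12\langle\rho r^2-B(t,t),B(t,t)\rangle+2\langle r,B(t,Pv_2)\rangle\big\}\\
={}&\langle h,\mu\rangle+B\cdot U-(1+\rho)A\cdot U-\rho\langle h,w\rangle+\tfrac12\langle\rho w-\bar B,\bar B\rangle-B\cdot B+2A\cdot B\\
={}&\langle h,\mu\rangle+A\cdot A-\rho(B\cdot U+V)+\tfrac12\langle\rho w-\bar B,\bar B\rangle,
\end{aligned}$$

where the last line uses $B=A+U$. Substituting the nine brackets in (2.4) gives (3.1). Q.E.D.
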